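# Fully observed SPDE bridges: a critical dimension and a matching condition for guided processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulation of a semilinear parabolic system on the torus $\mathbb T^d$ given its entire final state $X_T=y$. The linear part has order $m$, the nonlinearity has order $r<m$, and the noise is additive, of Matérn type, and regular enough for $X$ to be Hölder continuous. For almost every $y$, the guided process built from the Ornstein–Uhlenbeck process is equivalent to the bridge if $d<2(m-r)$. If $d\ge 2(m-r)$ it still reaches $y$, but it is singular to the bridge whenever the principal symbol of the linearised nonlinearity at $y$ is nonzero. We then construct a family of guided processes that take in $y$ one frequency shell at a time. In an explicit range of dimensions starting at $2(m-r)$, such a process is equivalent to the bridge if and only if it matches this symbol, and the likelihood ratio is explicit. For trace-class noise this gives valid proposals for viscous conservation laws and Navier–Stokes equations in $d\le3$, and for reaction–diffusion systems in $d\le5$. The nonlinearity is assumed bounded with all its derivatives. For other smooth nonlinearities, including these examples, the results hold after restriction to bounded paths.

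**Keywords:** Guided process; Matching condition; Paralinearisation; Singularity of path measures; SPDE bridge.

## 1 Introduction

Let $X$ be the mild solution of
$$dX_t=[AX_t+F(X_t)]\,dt+Q^{1/2}dW_t,\qquad X_0=x_0, \tag{1}$$
in $H=L^2(\mathbb T^d;\mathbb R^p)$. Here $A$ is elliptic of order $m$ and generates a semigroup $(S_t)$, the nonlinearity $F$ loses $r<m$ derivatives, and $W$ is a cylindrical Wiener process. We want to sample the bridge, that is, the path of $X$ on $[0,T]$ given $X_T=y$.

In finite dimensions a standard method adds a tractable steering term to the drift and corrects for it by a likelihood ratio (Delyon and Hu, 2006; Schauer et al., 2017; Bierkens et al., 2020). The steering term is taken from a linear auxiliary process. For elliptic diffusions, the auxiliary diffusion coefficient has to match the true one at the endpoint. The auxiliary drift affects only efficiency.

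Pieper-Sethmacher, van der Meulen and van der Vaart (2025), cited below as [PMV], carry this method over to (1) when finitely many linear functionals of $X_T$ are observed. They leave the fully observed case open and name two obstacles: a reference measure for transition densities may not exist, and all coordinates must be steered at once. In that case their guided process reads
$$dX^\circ_t=[AX^\circ_t+F(X^\circ_t)+QS_{T-t}Q_{T-t}^{-1}(y-S_{T-t}X^\circ_t)]\,dt+Q^{1/2}dW_t, \tag{2}$$
where $Q_t=\int_0^tS_uQS_u\,du$.

Linear bridges are well understood (Goldys and Maslowski, 2008; Di Nunno et al., 2023). Goldys and Maslowski also treat semilinear equations to which Girsanov's theorem applies, which requires $F$ to take values in the range of $Q^{1/2}$. Later work on guided processes concerns noisy finite-dimensional observations (Pieper-Sethmacher, Avitabile and van der Meulen, 2025) or finite-dimensional states (van der Meulen, 2026).

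A separate literature compares the law of $X_T$ with that of the linear equation. Equivalence is obtained by the time-shifted Girsanov method in Mattingly and Suidan (2005) and Mattingly et al. (2022), and for two-dimensional Navier–Stokes equations in Coe et al. (2025). Hairer et al. (2024) prove singularity for a class of singular SPDEs. These are results on marginal laws and do not compare bridges with proposals.

### 1.1 Contribution

We work under Assumption 2.1 below, and all statements about the bridge hold for almost every $y$.

1. The guided process (2) converges to $y$ in the supremum norm, at a polynomial rate, in every dimension (Theorem 3.1).
2. It is equivalent to the bridge if $d<2(m-r)$. It is singular to the bridge if $d\ge2(m-r)$ and the linearisation of $F$ at $y$ has a nonzero principal symbol (Theorem 3.2).
3. We construct new guided processes. For $2(m-r)\le d<2(m-r)+2\theta$, with $\theta>0$ given in (3), they are equivalent to the bridge exactly when their auxiliary drift matches that symbol (Theorem 3.3).

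Thus infinite dimensions impose a matching condition on the *drift*, even for additive nondegenerate noise. The results extend to unbounded smooth nonlinearities after restriction to bounded paths (Corollary 3.4). The third result uses no cancellation in $F$ and no Gaussian reference measure for $X_T$.

Several ingredients are known. Linearising along the proposed path is used for efficiency in finite dimensions by Whitaker et al. (2017). Our Girsanov step is a feedback version of the time-shifted method. We also use the paralinearisation of Bony (1981) and the criterion of Kabanov et al. (1977). The new idea is to reveal the target shell by shell. This splits the comparison with the bridge into one change of measure adapted to time and another adapted to frequency.

### 1.2 Outline

Section 2 defines the processes and Section 3 states the results. Section 4 gives a sampler and Section 5 examples. The proofs are in Sections 6–8.

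### 1.3 Frequently used notation

**General.** The norm and inner product of $H$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $H^s$ is the Sobolev space. With smooth Littlewood–Paley blocks $\Delta_j$, the space $\mathcal C^s$ has norm $\|z\|_s=\sup_j2^{js}\|\Delta_jz\|_\infty$, and $\mathcal C^{\alpha-}=\bigcap_{s<\alpha}\mathcal C^s$. We always write $\tau=T-t$.

The relation $\lesssim$ is inequality up to a constant, which may depend on the path unless stated otherwise. We write $u_j\preceq v_j$ if $u_j\lesssim2^{\varepsilon j}v_j$ for every $\varepsilon>0$.

**Operators.** A multiplier of order $\mu$ is a Fourier multiplier that preserves real functions and has a smooth matrix symbol with $|\partial^\ell\phi(k)|\lesssim(1+|k|)^{\mu-|\ell|}$. The projection onto the modes $|k|_\infty<2^n$ is $P_n$, with $P_n=0$ for $n<0$. Its norm on $L^\infty$ is $O((1+n)^d)$. The $j$-th shell is the range of $\Pi_j=P_j-P_{j-1}$, and $\tilde\Pi_j=\Pi_{j-1}+\Pi_j+\Pi_{j+1}$.

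## 2 Preliminaries

### 2.1 Mild solutions

**Assumption 2.1.**

(i) $\Lambda=-A$ and $Q$ are multipliers of orders $m>0$ and $-2\gamma$. Their symbols are diagonal, with entries $a_i(k)\ge0$ and $q_i(k)$ such that $1+a_i(k)\asymp(1+|k|)^m$ and $q_i(k)\asymp(1+|k|)^{-2\gamma}$.

(ii) $\alpha:=\gamma+(m-d)/2>0$, and $x_0\in\mathcal C^{\alpha-}$.

(iii) $F(x)=Df(Mx)$, where $D$ and $M$ are multipliers of orders $r\in[0,m)$ and $0$. Their symbols satisfy $D(k)=D_0(k)+O(|k|^{r-1})$ and $M(k)=M_0(k)+O(|k|^{-1})$, where $D_0$ and $M_0$ are continuous off the origin and homogeneous of degrees $r$ and $0$.

(iv) The map $f:\mathbb R^{p_1}\to\mathbb R^{p_2}$ acts pointwise. It is smooth and bounded together with all its derivatives.

Put
$$\kappa=\tfrac d2-(m-r),\qquad \theta=\min\{\alpha,\ \tfrac m2,\ m-r,\ 1\}, \tag{3}$$
and note that $\gamma+r-\alpha=m/2+\kappa$. Define
$$\Gamma_\tau=QS_\tau Q_\tau^{-1}=\frac{\Lambda}{\sinh(\tau\Lambda)},\qquad U_{t,s}=\frac{\sinh((T-t)\Lambda)}{\sinh((T-s)\Lambda)},\quad s\le t<T,$$
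extended by continuity to the kernel of $\Lambda$. On $L^2$ and on $L^\infty$,
$$\|S_t\Delta_j\|\lesssim e^{-ct2^{jm}},\qquad \|\Gamma_\tau\Delta_j\|\lesssim\tau^{-1}e^{-c\tau2^{jm}},\qquad \|U_{t,s}\Delta_j\|\lesssim\frac{T-t}{T-s}\,e^{-c(t-s)2^{jm}}. \tag{4}$$
Indeed, each entry of these symbols has the form $\phi(a_i(k))$, and every $(a\partial_a)^\ell\phi$ obeys the stated bound for $a\asymp2^{jm}$. For $U$ this is seen from $\phi(a)=e^{-a(t-s)}(1-e^{-2a(T-t)})/(1-e^{-2a(T-s)})$. The usual kernel estimate then gives (4); see Bahouri et al. (2011), Section 2.1.

For $y\in\mathcal C^{\alpha-}$, let $\mathcal R_y$ be the set of $x\in C([0,T);H)$ such that
$$\sup_t\|x_t\|_s<\infty\ \text{ for all } s<\alpha,\qquad \|x_t-y\|_\infty\lesssim\tau^{\vartheta/m}\ \text{ for all }\vartheta<\theta. \tag{5}$$
By interpolation, the second bound then holds for $M(x_t-y)$ too.

Let $Z$ solve (1) with $F=0$. The variance of $\Delta_j(Z_t-Z_{t'})(\xi)$ is $O(2^{-2j\alpha}\min\{1,|t-t'|2^{jm}\})$. Kolmogorov's criterion therefore gives $Z\in\mathcal R_{Z_T}$ almost surely.

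For $s>0$, the map $F:\mathcal C^s\to\mathcal C^{s-r}$ is Lipschitz on bounded sets, and its range is bounded in $\mathcal C^{-r}$. By (4), convolution with $S$ gains $m>r$ derivatives. The usual fixed point and bootstrap arguments give a unique global mild solution of (1). Almost surely,
$$X\in\mathcal R_{X_T},\qquad \sup_t|\Pi_j(X_t-Z_t)|\preceq2^{j(r-m-\alpha)}. \tag{6}$$
Existence, pathwise uniqueness and spatial regularity persist on compact subsets of $[0,T)$ if we add a nonanticipative drift that has smooth values, is locally Lipschitz and grows at most linearly. All drifts added below are of this kind.

We use Bony's theorem in the following form (Bony, 1981; Bahouri et al., 2011, Theorem 2.89). Let $s>0$ be noninteger and let $z$ range over a bounded set of $\mathcal C^s$. Then
$$f(z)-\sum_i\Big(\sum_{l\le i-2}\Delta_lf'(z)\Big)\Delta_iz\quad\text{ranges over a bounded set of }\mathcal C^{2s}. \tag{7}$$

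### 2.2 The diffusion bridge and the guided processes

The bridge law $\mathcal L^\star_y$ is the regular conditional law of $X$ given $X_T=y$. The law of the *Ornstein–Uhlenbeck (OU) guide* (2) is $\mathcal L^\circ_y$. Laws are taken on $C([0,T);H)$.

A *gain* is a smooth map $\beta:\mathbb R^{p_1}\to\mathbb R^{p_2\times p_1}$, bounded with all its derivatives. The main example is $\beta=f'$.

Fix $0=t_0<t_1<\cdots$ with $T-t_n=n^22^{-nm}$ for large $n$, and call $[t_n,t_{n+1})$ stage $n$. For a path $x$, set
$$b_j=P_{j-3}\,\beta(Mx_{t_j}),\qquad B_jz=D(b_j\,Mz).$$
For $t\in[t_n,T]$ define
$$L^n_t=\sum_{j\le n}\Pi_j\Big(S_\tau+\int_0^\tau S_\sigma B_jS_{\tau-\sigma}\,d\sigma\Big),\qquad R^n_t=\int_t^TL^n_sQ(L^n_s)^*\,ds. \tag{8}$$
Thus $\Pi_jL^n_tx_t$ predicts shell $j$ of the final state from the drift $A+B_j$, to first order in $B_j$. The operators (8) are known at time $t_n$. Since $L^n_T=P_n$, the matrix $R^n_t$ is invertible on $P_nH$ for $t<T$. Let $g_n(t)$ be the density of $\mathcal N(L^n_tx_t,R^n_t)$ at $P_ny$.

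On stage $n$ write $O_t=P_n$, $L_t=L^n_t$, $R_t=R^n_t$, and
$$\eta_t=O_ty-L_tx_t,\qquad G_t=L_t^*R_t^{-1}\eta_t,\qquad \rho_t=L_tF(x_t)-\sum_{j\le n}\Pi_jS_\tau B_jx_t .$$
The *$\beta$-guide*, with law $\mathcal L^\beta_y$, is the solution of
$$dX^\beta_t=[AX^\beta_t+F(X^\beta_t)+QG_t(X^\beta)]\,dt+Q^{1/2}dW_t,\qquad X^\beta_0=x_0. \tag{9}$$
It is defined for every formal series $y=\sum_n\Pi_ny$.

The OU guide also has the form (9), with
$$O_t=I,\qquad L_t=S_\tau,\qquad R_t=Q_\tau,\qquad \rho_t=S_\tau F(x_t).$$
We assign it the gain $\beta=0$. The weights of the two guides are
$$\Psi^\circ_n=\exp\int_0^{t_n}\langle F(x_t),G_t\rangle\,dt,\qquad \Psi^\beta_n=\prod_{j=1}^n\frac{g_j(t_j)}{g_{j-1}(t_j)}\cdot\exp\int_0^{t_n}\langle\rho_t,R_t^{-1}\eta_t\rangle\,dt .$$
The first is the weight of [PMV], and its integrand also equals $\langle\rho_t,R_t^{-1}\eta_t\rangle$.

Differentiating (8) gives $\rho_t=(\dot L_t+L_tA)x_t+L_tF(x_t)$. Hence, if $x$ solves (1) with a driver $V$ in place of $W$, then for both guides
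$$d_s(O_tL_sx_s)=O_t\rho_s\,ds+O_tL_sQ^{1/2}dV_s,\qquad s\ge t. \tag{10}$$

**Lemma 2.2.** *Compute $L$ and $R$ along a process adapted to the filtration $(\mathcal F_t)$ of $W$, and put $\zeta_t=\int_t^TO_tL_sQ^{1/2}dW_s$. Given $\mathcal F_t$, the law of $\zeta_t$ is $\mathcal N(0,R_t)$. Moreover,*
$$\hat W_t=W_t-\int_0^tQ^{1/2}L_s^*R_s^{-1}\zeta_s\,ds,\qquad t<T,$$
*is a cylindrical Wiener process for the filtration $\mathcal G_t=\mathcal F_t\vee\sigma(\zeta_t)$.*

*Proof.* This is the classical Gaussian enlargement formula; compare Goldys and Maslowski (2008), Lemma 3.5. Earlier values of $\zeta$ can be recovered from $\mathcal F_t$ and $\zeta_t$, so $(\mathcal G_t)$ is a filtration.

Let $t\le s$ lie in stage $n$ and condition on $\mathcal F_{t_n}$, which makes all coefficients deterministic. Then $(\hat W_s-\hat W_t,\zeta_t)$ is centred Gaussian and independent of $\mathcal F_t$. Its two components are uncorrelated, because $\operatorname{Cov}(\zeta_u,\zeta_t)=R_u$ for $t\le u\le s$. So $\hat W$ is a continuous local martingale for $(\mathcal G_t)$ with the same brackets as $W$, and Lévy's characterisation applies. ∎

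## 3 Main results

Assumption 2.1 is in force throughout, except in Corollary 3.4.

### 3.1 Limit behaviour of the guided processes

**Theorem 3.1.** *For every $y\in\mathcal C^{\alpha-}$ and every gain $\beta$, we have $\mathcal L^\circ_y(\mathcal R_y)=\mathcal L^\beta_y(\mathcal R_y)=1$.*

### 3.2 Equivalence and singularity

We say that $\beta$ *matches at $y$* if
$$D_0(k)\,\big[f'(My(\xi))-\beta(My(\xi))\big]\,M_0(k)=0\qquad\text{for all }\xi\in\mathbb T^d,\ k\in\mathbb R^d\setminus\{0\}. \tag{11}$$
The gain $f'$ matches at every $y$.

**Theorem 3.2 (Critical dimension).** *The following hold for $\mathcal L(X_T)$-almost every $y$.*

*(i) If $d<2(m-r)$, then $\mathcal L^\star_y$ and $\mathcal L^\circ_y$ are equivalent. For a constant $c(y)>0$,*
$$\frac{d\mathcal L^\star_y}{d\mathcal L^\circ_y}=c(y)\lim_{n\to\infty}\Psi^\circ_n\qquad\mathcal L^\circ_y\text{-a.s.}$$

*(ii) If $d\ge2(m-r)$ and $D_0(k)f'(My(\xi))M_0(k)$ does not vanish identically, then $\mathcal L^\star_y\perp\mathcal L^\circ_y$.*

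**Theorem 3.3 (Matching condition).** *Fix a gain $\beta$. The following hold for $\mathcal L(X_T)$-almost every $y$.*

*(i) Suppose that $d<2(m-r)$, or that $d<2(m-r)+2\theta$ and $\beta$ matches at $y$. Then $\mathcal L^\star_y$ and $\mathcal L^\beta_y$ are equivalent. For constants $c_n(y)>0$ that do not depend on the path,*
$$\frac{d\mathcal L^\star_y}{d\mathcal L^\beta_y}=\lim_{n\to\infty}c_n(y)\Psi^\beta_n\qquad\mathcal L^\beta_y\text{-a.s.}$$

*(ii) If $d\ge2(m-r)$ and $\beta$ does not match at $y$, then $\mathcal L^\star_y\perp\mathcal L^\beta_y$.*

**Corollary 3.4.** *Let Assumption 2.1(i)–(iii) hold, and let $f$ and $\beta$ be arbitrary smooth maps. Run all equations up to explosion, and define the bridge by conditioning on survival up to $T$ and on $X_T=y$. Then Theorems 3.2 and 3.3 hold with the guided laws restricted to the paths for which $\sup_{t<T}\|Mx_t\|_\infty<\infty$.*

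### 3.3 Remarks on assumptions

The first threshold has a simple interpretation. Close to time $T$, a bridge is insensitive to a nearly constant drift, whereas (2) retains the drift $F$. On shell $j$ this discrepancy lasts for a time of order $2^{-jm}$, and $|Q^{-1/2}\Pi_jF|^2$ is of order $2^{j(m+2\kappa)}$. Its total energy is thus of order $\sum_j2^{2j\kappa}$, whatever the smoothness of the noise. Matching reduces the discrepancy by a factor $2^{-j\theta}$.

We use no bound on the ratio of the true and auxiliary transition densities. A bound uniform in the starting point, as in Assumption 3.3 and Lemma 3.6 of [PMV], is not available. Already for $dX=c\,dt+dW$ on $\mathbb R$, the ratio is $\exp(c(y-x)-c^2\tau/2)$.

## 4 A Metropolis–Hastings algorithm

Write $X^\beta(W)$ for the solution of (9) driven by $W$. Under Theorem 3.3(i), the bridge is the image under this map of Wiener measure reweighted by the stated density. The Crank–Nicolson sampler of [PMV] therefore carries over.

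**Algorithm 1.** Fix $h\in(0,1]$. Given the current noise $W$:

1. Draw an independent cylindrical Wiener process $V$ and put $W'=\sqrt{1-h^2}\,W+hV$.
2. Solve (9) with noise $W'$, forming $b_n$ at the start of stage $n$.
3. Accept $W'$ with probability $\min\{1,\lim_n\Psi^\beta_n(X^\beta(W'))/\Psi^\beta_n(X^\beta(W))\}$.

The proposal is reversible for Wiener measure and the constants $c_n(y)$ cancel. Hence the reweighted measure is invariant. In the setting of Corollary 3.4, unbounded proposals are rejected. For $d<2(m-r)$ one may use (2) and $\Psi^\circ_n$ instead.

## 5 Examples

Unbounded nonlinearities are understood in the sense of Corollary 3.4. If $M_0\not\equiv0$, then $MX_T$ is almost surely nonconstant. This follows from (6) and Lemma 8.1(b), applied with $D=I$ and $e=I$.

**Example 5.1 (Reaction–diffusion systems).** Here $m=2$, $r=0$ and $D=M=I$. The OU guide is valid for $d\le3$. For the Allen–Cahn nonlinearity $f(v)=v-v^3$, it is singular to the bridge for every $d\ge4$. For $d=4$, and for $d=5$ with $\alpha>1/2$, the $\beta$-guide is valid exactly when $\beta(y)=f'(y)$ pointwise. If $-\Delta$ is replaced by $(-\Delta)^{1/2}$, matching is needed already for $d=2$.

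**Example 5.2 (Conservation laws and fluids).** For $F(x)=-\operatorname{div}f(x)$ and $m=2$, the critical dimension is $2$. The $f'$-guide is valid for $d=2$ and every $\alpha>0$, and for $d=3$ if $\alpha>1/2$. Trace-class noise gives $\alpha>1$. The flux and the positive viscosities of the components are arbitrary.

For Navier–Stokes equations, take scalar $A$ and $Q$, the Leray projection as $M$, $D=-M\operatorname{div}$ and $f(v)=v\otimes v$. Then $MX$ is the velocity, and $X-MX$ is an independent OU process. The principal symbol is $-i(k\cdot My(\xi))M_0(k)$, so (2) is singular to the bridge for all $d\ge2$. Magnetohydrodynamics fits the framework in the same way.

**Example 5.3 (Gradient nonlinearities).** Let $m=2$ and let the nonlinearity be any smooth function of $(X,\nabla X)$. Then $(1-\Delta)^{1/2}X$ solves an equation of our form, with $D=(1-\Delta)^{1/2}$ and $M=(I,\nabla)(1-\Delta)^{-1/2}$. The ranges of Example 5.2 apply, with $\alpha$ the regularity of $\nabla X$.

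## 6 Proof of Theorem 3.1

We first show that the $\beta$-guide is an integrable perturbation of the OU guide. On stage $n$ we write $N=2^n$, so that $\tau\asymp(1+n)^2N^{-m}$.

**Lemma 6.1.** *Let $t$ lie in stage $n$ and let $t\le t'\le T$. In the operator norm of any $\mathcal C^s$ or $H^s$, uniformly in the path:*

*(a) $L^n_{t'}-P_nS_{T-t'}$ and its adjoint have norm $\preceq N^{r-m}$.*

*(b) $\|(R_t-P_nQ_\tau)Q^{-1}\|\preceq N^{r-2m}$ and $\|QR_t^{-1}P_n\|\preceq N^m$.*

*(c) $\|QL_t^*R_t^{-1}P_n-\Gamma_\tau\|\preceq N^r$ and $\|\Gamma_\tau(L_t-S_\tau)\|\preceq N^r$.*

*Proof.* The frequencies of $b_j$ satisfy $|k|_\infty<2^{j-3}$, so
$$\Pi_jB_j=\Pi_jB_j\tilde\Pi_j. \tag{12}$$
This operator and its adjoint have norm $\preceq2^{jr}$ on $L^2$ and $L^\infty$. Their input and output frequencies are comparable, so the same bound holds on $H^s$ and $\mathcal C^s$. Inserting it in (8) gives (a). Conjugation by $Q$ only shifts $s$, so (a) gives the first bound in (b).

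Since $QQ_\tau^{-1}=2\Lambda+\Gamma_\tau S_\tau$, we have $\|QQ_\tau^{-1}P_n\|\preceq N^m$. Hence $R_t=(I+J)Q_\tau$ on $P_nH$, with $\|J\|\preceq N^{r-m}$. For large $n$, a Neumann series yields
$$\|(QR_t^{-1}-QQ_\tau^{-1})P_n\|\preceq N^r.$$
This gives the second bound in (b). Together with (a) and $\|\Gamma_\tau(I-P_n)\|\preceq N^me^{-cn^2}$, it also gives (c).

For each of the finitely many remaining $n$, the tuple $(t,b_0,\dots,b_n)$ stays in a compact set on which $R^n_t$ is continuous and invertible. ∎

*Proof of Theorem 3.1.* Write $X'$ for either guided process, and put $k_t=QG_t-\Gamma_\tau(y-S_\tau X'_t)$. For the OU guide $k_t=0$. For the $\beta$-guide, Lemma 6.1 gives
$$\|k_t\|_s\lesssim\tau^{-r/m-\varepsilon}(\|y\|_s+\|X'_t\|_s) \tag{13}$$
for every $\varepsilon>0$. We take $\varepsilon<1-r/m$, so that the prefactor is integrable.

The propagator of $A-\Gamma_\tau S_\tau=-\Lambda\coth(\tau\Lambda)$ is $U$. Therefore
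$$X'_t=Z^y_t+\int_0^tU_{t,t'}\big(F(X'_{t'})+k_{t'}\big)\,dt', \tag{14}$$
where $Z^y$ solves (2) with $F=0$. Mode by mode, $Z^y$ is the OU bridge, so it has the law of $Z_t+(S_\tau-S_TU_{t,0})(y-Z_T)$. By (4) and $\|(S_\tau-I)\Delta_j\|\lesssim\min\{1,\tau2^{jm}\}$, it lies in $\mathcal R_y$ almost surely.

Suppose that $F(X')$ is bounded in $\mathcal C^{s'-r}$ on $[0,T)$. This holds for $s'=0$. By (4), its contribution to (14) is bounded in $\mathcal C^{s'+m-r}$. Then (13) and Gronwall's lemma bound $X'$ in $\mathcal C^s$ for $0<s<\min\{\alpha,s'+m-r\}$. Finitely many repetitions reach every $s<\alpha$.

Finally, (4) bounds the $\mathcal C^s$ norm of the integral in (14) by a constant times
$$\sup_j2^{jr}\min\{2^{-jm},\ \tau\log(eT/\tau)\}+\int_\tau^T\frac\tau\sigma\,\sigma^{-r/m-\varepsilon}d\sigma\lesssim\tau^{1-r/m-\varepsilon}.$$
Since $\theta\le m-r$, this proves (5). ∎

## 7 Proof of Theorems 3.2(i) and 3.3(i)

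We treat both guides together and write $\mathcal L_y$ for the guided law. We assume $\kappa<0$ for the OU guide and $\kappa<\theta$ for the $\beta$-guide.

Call $y$ *admissible* if $y\in\mathcal C^{\alpha-}$ and either $\kappa<0$ or $\beta$ matches at $y$. We work with pairs $(x,y)$ of a path and a formal series. Let $\mathcal M$ be the set of pairs with $y$ admissible and $x\in\mathcal R_y$, and let $\mathsf P$ be the law of $(X,X_T)$. The two lemmas used below are proved in Section 7.1.

**Step 1: a feedback of finite energy.** Define the nonanticipative functionals
$$\lambda_t=\int_0^tR_s^{-1}\rho_s\,ds,\qquad u_t=Q^{1/2}L_t^*\lambda_t,\qquad w_t=\langle R_t\lambda_t,\lambda_t\rangle^{1/2}.$$
They depend only on the path. We claim that for some $\delta\in(0,1/4)$ and all $(x,y)\in\mathcal M$,
$$|Q^{1/2}R_t^{-1}\rho_t|\lesssim\tau^{-3/2+\delta}. \tag{15}$$

For the OU guide, the left side is $|\Gamma_\tau Q^{-1/2}F(x_t)|$. We have $|Q^{-1/2}\Pi_jF(x_t)|\preceq2^{j(m/2+\kappa)}$ with $\kappa<0$, so (15) follows from (4).

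For the $\beta$-guide, Lemma 7.1 gives $|Q^{-1/2}\Pi_j\rho_t|\preceq2^{j(m/2+\kappa)}$, with an extra factor $2^{-j\theta}$ under matching. In either admissible case, $|Q^{-1/2}\rho_t|\lesssim N^{m(1/2-2\delta)}$ on stage $n$ if $\delta$ is small. Lemma 6.1(b) in $H^\gamma$ gives $\|Q^{1/2}R_t^{-1}Q^{1/2}P_n\|\preceq N^m$ on $H$, and (15) follows.

Integrating (15) gives $|Q^{1/2}\lambda_t|\lesssim\tau^{-1/2+\delta}$. The operators $Q^{1/2}L_s^*O_tQ^{-1/2}$, $s\ge t$, are uniformly bounded on $H$, by Lemma 6.1(a) for the $\beta$-guide. Hence
$$\int_0^T|u_t|^2dt<\infty\quad\text{and}\quad w_t\lesssim\tau^\delta\qquad\text{on }\mathcal M. \tag{16}$$

**Step 2: the feedback equation is a guided equation.** Let $\bar X$ solve (1) on $[0,T)$ with $dW_t$ replaced by $dW_t-u_t(\bar X)\,dt$. Evaluate all functionals along $\bar X$, and take $\zeta$ and $\hat W$ from Lemma 2.2. Put
$$Y_t=L_t\bar X_t+\zeta_t-R_t\lambda_t.$$
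Within a stage, (10) and the definitions give
$$\begin{aligned}d(L_t\bar X_t)&=\rho_t\,dt+L_tQ^{1/2}(dW_t-u_t\,dt),\\ d\zeta_t&=-L_tQ^{1/2}dW_t,\\ d(R_t\lambda_t)&=(\rho_t-L_tQ^{1/2}u_t)\,dt.\end{aligned}$$
So $Y_t$ is constant on each stage. For the $\beta$-guide we have $\lambda_{t_n}\in P_{n-1}H$, which gives $P_{n-1}Y_{t_n}=Y_{t_n-}$. In both cases there is thus a random series $Y$ with $Y_t=O_tY$.

With target $Y$ we have $\eta_t=\zeta_t-R_t\lambda_t$. Therefore
$$dW_t-u_t\,dt=d\hat W_t+Q^{1/2}G_t\,dt.$$
In other words, $\bar X$ solves the guided equation with target $Y$ and noise $\hat W$. Let $\bar{\mathsf P}$ be the law of $(\bar X,Y)$.

For the OU guide, $Y=Z_T$ is $\mathcal G_0$-measurable, hence independent of $\hat W$. So $\bar{\mathsf P}(dx,dy)=\mathcal L^\circ_y(dx)\,\nu(dy)$ with $\nu=\mathcal L(Z_T)$.

For the $\beta$-guide, the density of $P_nY$ given $\mathcal F_{t_n}$ is
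$$g_n(t_n)\exp\big(-\langle\lambda_{t_n},\eta_{t_n}\rangle-\tfrac12w_{t_n}^2\big).$$
The exponential depends on the target only through $P_{n-1}y$, and $g_{n-1}(t_n)$ is the corresponding marginal of $g_n(t_n)$. So $\bar{\mathsf P}$ is generated by alternating two moves for $n=0,1,\dots$, with $g_{-1}=1$:

* draw $\Pi_ny$ from the conditional density $g_n(t_n)/g_{n-1}(t_n)$;
* run (9) through stage $n$ with fresh noise.

**Step 3: change of measure in time.** Switch $u$ off when $\int_0^t|u_s|^2ds$ reaches a level $\ell$. Girsanov's theorem applies to the modified equation. On paths of total energy below $\ell$, its solution coincides with $\bar X$. Letting $\ell\to\infty$ gives
$$\mathbb E[\phi(X)]=\mathbb E[\phi(\bar X)\,\mathcal E],\qquad \mathcal E=\exp\Big(\int_0^T\langle u,dW\rangle-\tfrac12\int_0^T|u|^2dt\Big), \tag{17}$$
for every $\phi\ge0$ that vanishes on paths of infinite energy.

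Suppose that $\bar X$ has a limit $\bar X_T$ with $(\bar X,\bar X_T)\in\mathcal M$. For fixed $j$ and $t\uparrow T$, we have $P_jL_t\bar X_t\to P_j\bar X_T$ and $P_j\zeta_t\to0$. Also $|P_jR_t\lambda_t|\le\|P_jR_tP_j\|^{1/2}w_t\to0$. Hence $Y=\bar X_T$. By (16) and (17), $\mathsf P$ and $\bar{\mathsf P}$ are equivalent on $\mathcal M$, with density $\mathcal E$.

To identify $\mathcal E$, write $\langle\rho_t,R_t^{-1}\eta_t\rangle=\langle\dot\lambda_t,\zeta_t-R_t\lambda_t\rangle$ and integrate by parts. Neither $\langle\lambda_t,\zeta_t\rangle$ nor $w_t$ jumps between stages, so
$$\int_0^t\langle\rho_s,R_s^{-1}\eta_s\rangle\,ds=\int_0^t\langle u,dW\rangle-\tfrac12\int_0^t|u|^2ds+\langle\lambda_t,\zeta_t\rangle-\tfrac12w_t^2.$$
Given $\mathcal F_t$, the variable $\langle\lambda_t,\zeta_t\rangle$ is $\mathcal N(0,w_t^2)$. By Borel–Cantelli, $|\langle\lambda_{t_n},\zeta_{t_n}\rangle|\le n\,w_{t_n}$ eventually. With (16) we obtain
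$$\frac{d\mathsf P}{d\bar{\mathsf P}}=\lim_n\exp\int_0^{t_n}\langle\rho_t,R_t^{-1}\eta_t\rangle\,dt\qquad\text{on }\mathcal M. \tag{18}$$

**Step 4: change of measure in frequency.** This step concerns only the $\beta$-guide, whose target in Step 2 depends on the path.

Define a law $\nu$ on formal series recursively. Let $\Pi_0y$ have density $g_0(0)$. Given $P_{n-1}y$, let $R'_n$ be the matrix $R^n_{t_n}$ computed for the constant path $x\equiv P_{n-1}y$. Draw $\Pi_ny$ from the conditional density $\pi_n(y)$ of the top shell of $\mathcal N(0,R'_n)$, given that the lower shells equal $P_{n-1}y$.

Put $\mathsf P^\circ(dx,dy)=\mathcal L_y(dx)\,\nu(dy)$. This measure is generated by the two moves of Step 2, with $\pi_n$ in the first move. Let $h_n$ be the Hellinger distance between the two conditional laws of $\Pi_ny$.

We use the following theorem of Kabanov et al. (1977); see also Shiryaev (1996), Section VII.6. Let two probability measures be equivalent on every $\sigma$-field of a discrete filtration, with one-step conditional Hellinger distances $h_n$. Then on the set $\{\sum_nh_n^2<\infty\}$ they are equivalent on the limiting $\sigma$-field, and the density is the limit of the finite-step densities.

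By Lemma 7.2 and $\kappa<\theta$, this set contains $\mathcal M$. So $\bar{\mathsf P}$ and $\mathsf P^\circ$ are equivalent on $\mathcal M$, and
$$\frac{d\bar{\mathsf P}}{d\mathsf P^\circ}=\lim_n\prod_{j=1}^n\frac{g_j(t_j)}{g_{j-1}(t_j)\,\pi_j(y)}\qquad\text{on }\mathcal M. \tag{19}$$

**Step 5: disintegration.** For the OU guide put $\mathsf P^\circ=\bar{\mathsf P}$. Let $\Phi$ be the density (18), multiplied by (19) for the $\beta$-guide. By (6) and Theorem 3.1, the set $\mathcal M$ equals $\{y\text{ admissible}\}$ up to a set that is null for both $\mathsf P$ and $\mathsf P^\circ$. Thus
$$\mathsf P(dx,dy)=\Phi(x,y)\,\mathcal L_y(dx)\,\nu(dy)\qquad\text{on }\{y\text{ admissible}\}, \tag{20}$$
with $0<\Phi<\infty$ almost everywhere. For almost every admissible $y$ it follows that $d\mathcal L^\star_y/d\mathcal L_y=c(y)\Phi$, where $c(y)^{-1}=\int\Phi\,d\mathcal L_y\in(0,\infty)$. This proves both statements, with $c_n(y)=c(y)/\prod_{j=1}^n\pi_j(y)$. ∎

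### 7.1 Supplementary lemmas

**Lemma 7.1.** *Let $x\in\mathcal R_y$ and $e=(f'-\beta)(My)$. For both guides, in every dimension, and uniformly in $t\in[t_j,T)$,*
$$\big|\Pi_j\rho_t-S_\tau\Pi_jD(e\,M\tilde\Pi_jx_t)\big|\preceq2^{j(r-\alpha-\theta)}. \tag{21}$$
*In particular $|\Pi_j\rho_t|\preceq2^{j(r-\alpha)}$. If $\beta$ matches at $y$, then $|\Pi_j\rho_t|\preceq2^{j(r-\alpha-\theta)}$.*

*Proof.* Apply $\Pi_j$ to (7) with $z=Mx_t$. Only terms with $|i-j|$ bounded remain. In these, the coefficient of $\Delta_iz$ differs from $P_{j-3}f'(z)$ by $\preceq2^{-j\alpha}$ in the supremum norm. Hence
$$\big|\Pi_jf(z)-\Pi_j\big([P_{j-3}f'(z)]\,\tilde\Pi_jz\big)\big|\preceq2^{-2j\alpha}.$$
By (5), we have $\|P_{j-3}f'(Mx_t)-b_j-e\|_\infty\preceq2^{-j\theta}$ for $t\ge t_j$. This proves (21) with $S_\tau\Pi_j(F(x_t)-B_jx_t)$ in place of $\Pi_j\rho_t$.

For the OU guide these two expressions are equal. For the $\beta$-guide they differ by $\int_0^\tau\Pi_jS_\sigma B_jS_{\tau-\sigma}F(x_t)\,d\sigma$. By (12), this is $\preceq2^{j(r-m)}2^{j(r-\alpha)}$. As $\theta\le m-r$, (21) follows.

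Now assume (11), and put $v=\tilde\Pi_jx_t$. In $\Pi_jD(eMv)$ we may multiply the symbol of $D$ by a smooth cutoff that is supported in $|k|\asymp2^j$ and equals one on the range of $\tilde\Pi_j$. The resulting convolution kernel $K_j$ satisfies $\int|K_j(\xi')||\xi'|^sd\xi'\lesssim2^{j(r-s)}$. Replacing $e(\xi-\xi')$ by $e(\xi)$ in the convolution therefore costs $\lesssim2^{j(r-s)}|v|$ in $H$, for any $0<s<\min\{\alpha,1\}$. What remains is
$$\sum_kD(k)\,e(\xi)\,M(k)\,\hat v(k)\exp(ik\cdot\xi).$$
Expanded in the entries of $e$, this is a finite sum of bounded functions times multipliers applied to $v$. So replacing $D,M$ by $D_0,M_0$ costs $\lesssim2^{j(r-1)}|v|$. After this replacement the sum vanishes by (11). Since $|v|\preceq2^{-j\alpha}$, the last claim follows. ∎

**Lemma 7.2.** *If $x\in\mathcal R_y$, then $h_n\preceq2^{n(\kappa-\theta)}$.*

*Proof.* Take $t=t_n$ and rescale $P_nH$ by $Q_\tau^{-1/2}$. The two Gaussian laws to be conditioned become $\mathcal N(l,I+K)$ and $\mathcal N(0,I+K')$, where $l=Q_\tau^{-1/2}L_tx_t$. Put $z=Q_\tau^{-1/2}P_ny$. Use index 1 for $P_{n-1}H$ and index 2 for the top shell. The first conditional law has mean and covariance
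$$l_2+K_{21}(I+K_{11})^{-1}(z_1-l_1),\qquad I+K_{22}-K_{21}(I+K_{11})^{-1}K_{12}. \tag{22}$$
The second is obtained by replacing $(l,K)$ with $(0,K')$.

Lemma 6.1(b) in $H^\gamma$ gives $\|K\|+\|K'\|\preceq N^{r-m}$. By (12), the block $\Pi_iK\Pi_j$ vanishes for $|i-j|>2$, and the same holds for $K'$. This block depends only on $b_i$ and $b_j$. The estimate of Lemma 6.1, applied to differences, gives
$$\|\Pi_i(K-K')\Pi_j\|\preceq N^{r-m}\big(\|b_i-b'_i\|_\infty+\|b_j-b'_j\|_\infty\big),\qquad b'_j=P_{j-3}\beta(MP_{n-1}y).$$
For $j$ within a fixed distance of $n$, (4), (5) and (12) give
$$\|b_j-b'_j\|_\infty\preceq N^{-\theta},\qquad|\Pi_jz|\preceq N^{\gamma+m/2-\alpha}=N^{d/2},\qquad|\Pi_jl|\lesssim e^{-cn^2}.$$
The last bound uses $\tau N^m=n^2$. Moreover, $|z|+|l|\lesssim N^C$ for some fixed $C$.

Expand the inverses in (22) in Neumann series. Since $r<m$, we can truncate at a fixed order with an error $O(N^{r-m-\theta})$, in both the mean and the covariance. By the band structure, the retained terms involve only a fixed number of top shells. On these shells $l$ is negligible and $K-K'$ has norm $\preceq N^{r-m-\theta}$.

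The means therefore differ by $\preceq N^{r-m-\theta+d/2}=N^{\kappa-\theta}$. The covariances differ by $\preceq N^{r-m-\theta}$ in operator norm. As the shell has dimension $O(N^d)$, they differ by $\preceq N^{\kappa-\theta}$ in Hilbert–Schmidt norm.

For large $n$ both covariances are within $1/2$ of the identity. The Hellinger distance of such Gaussian laws is at most a universal constant times the sum of the distance of the means and the Hilbert–Schmidt distance of the covariances. ∎

## 8 Proof of Theorems 3.2(ii) and 3.3(ii)

Let $\kappa\ge0$ and consider either guide. For a pair $(x,y)$, solve (9) for the noise, mode by mode, and call the result $W^\circ(x,y)$. Under $\mathcal L_y$ this is a cylindrical Wiener process. We exhibit a law of large numbers that it violates under the bridge.

**Step 1: the test.** For large $j$, say $j\ge j_0$, put $s_j=T-2^{-jm}/j\ge t_j$. Let $\phi_j$ be the unit vector in the direction of $Q^{-1/2}\Pi_j\rho_{s_j}$, or a fixed unit vector of shell $j$ if this vanishes. Define
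$$V_j=(s_{j+1}-s_j)^{-1/2}\,\langle\phi_j,W^\circ_{s_{j+1}}-W^\circ_{s_j}\rangle.$$
The vector $\phi_j$ is known at time $s_j$. So under $\mathcal L_y$ the $V_j$ are independent standard normal variables. Since $\sum_j1/(j\log^2j)<\infty$, Kronecker's lemma gives
$$\frac1{\log J}\sum_{j=j_0}^Jj^{-1/2}V_j\to0\qquad\mathcal L_y\text{-a.s.} \tag{23}$$

**Step 2: the drift under the true law.** Now take $(x,y)=(X,X_T)$. By (10), $\eta_t=\zeta_t+\int_t^TO_t\rho_s\,ds$. With $\hat W$ from Lemma 2.2,
$$dW^\circ_t=d\hat W_t-v_t\,dt,\qquad v_t=Q^{1/2}L_t^*R_t^{-1}\int_t^TO_t\rho_s\,ds.$$
Thus $V_j=\hat V_j-\mu_j$, where the $\hat V_j$ are independent standard normal variables and
$$\mu_j=(s_{j+1}-s_j)^{-1/2}\int_{s_j}^{s_{j+1}}\langle\phi_j,v_t\rangle\,dt.$$

Put
$$e=(f'-\beta)(MX_T),\qquad \psi_j=Q^{-1/2}\Pi_jD(e\,M\tilde\Pi_jZ_T),\qquad \ell_j=2^{j(m/2+\kappa)}.$$
For $t\ge s_j$, both $S_\tau$ and $\tau\Gamma_\tau$ equal $I+O(1/j)$ on shell $j$. By (21), (6) and Lemma 8.1(a) below, almost surely $|\psi_j|\lesssim\ell_j$ and
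$$\sup_{s_j\le s<T}|Q^{-1/2}\Pi_j\rho_s-\psi_j|=o(\ell_j). \tag{24}$$

Let $t\in[s_j,s_{j+1}]$. For the OU guide, $v_t=Q^{-1/2}\Gamma_\tau\int_t^TO_t\rho_s\,ds$. For the $\beta$-guide, the stage $n$ of $t$ satisfies $j\le n\le j+O(\log j)$. By Lemma 6.1(c) in $H^\gamma$ and Lemma 7.1, the same formula holds up to an error
$$\preceq N^r\,\tau\sum_{i\le n}\ell_i\preceq2^{j(r-m)}\ell_j,$$
which is $o(\ell_j)$. In both cases (24) gives $\Pi_jv_t=\psi_j+o(\ell_j)$, uniformly on $[s_j,s_{j+1}]$.

**Step 3: conclusion.** On the event that $\beta$ does not match at $X_T$, Lemma 8.1(b) gives $\liminf_j|\psi_j|/\ell_j>0$. Then (24) gives $\phi_j=\psi_j/|\psi_j|+o(1)$. For large $j$ it follows that
$$\mu_j\gtrsim(2^{-jm}/j)^{1/2}\,\ell_j=j^{-1/2}2^{j\kappa}\ge j^{-1/2}.$$
The $\hat V_j$ obey (23), so on this event the expression in (23) has a strictly negative upper limit almost surely. Conditioning on $X_T$ shows that the convergence (23) has $\mathcal L^\star_y$-probability zero for almost every unmatched $y$. ∎

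### 8.1 A supplementary lemma

**Lemma 8.1.** *Almost surely the following hold.*

*(a) $|\tilde\Pi_jZ_T|\lesssim2^{-j\alpha}$ and $\sup_{s_j\le t\le T}|\tilde\Pi_j(Z_t-Z_T)|\lesssim j^{-1/2}2^{-j\alpha}$.*

*(b) For a constant $c>0$ and all continuous matrix fields $e$ simultaneously,*
$$\liminf_j\,2^{2j(\alpha-r)}|\Pi_jD(e\,M\tilde\Pi_jZ_T)|^2\ge c\int_{\mathbb T^d}\int_{|\omega|=1}\|D_0(\omega)e(\xi)M_0(\omega)\|_{\rm HS}^2\,d\omega\,d\xi.$$

*Proof.* For $t\ge T/2$ the mean $S_tx_0$ is smooth and may be ignored. The modes of $Z_t$ then have variance $\asymp(1+|k|)^{-2\alpha-d}$. Let $n_j\asymp2^{jd}$ be the rank of $\tilde\Pi_j$.

(a) Apply Chebyshev's inequality to $|\tilde\Pi_jZ_{s_j}|^2$, and Doob's inequality to the martingale $|\tilde\Pi_j(W_t-W_{s_j})|^2-n_j(t-s_j)$. Outside an event of probability $O(2^{-jd})$,
$$|\tilde\Pi_jZ_{s_j}|\le C2^{-j\alpha},\qquad\sup_{s_j\le t\le T}|\tilde\Pi_jQ^{1/2}(W_t-W_{s_j})|\le Cj^{-1/2}2^{-j\alpha}.$$
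Since $(T-s_j)\|\Lambda\tilde\Pi_j\|\lesssim1/j$, the claim follows from the equation for $Z$, Gronwall's lemma and Borel–Cantelli.

(b) First let $e$ be a fixed trigonometric polynomial. For large $j$, the expectation of the normalised square is at least a constant times
$$2^{-j(d+2r)}\sum_{k\in\text{shell }j}\ \sum_l\|D(k)\hat e(l)M(k-l)\|_{\rm HS}^2.$$
Replacing $D(k)$ and $M(k-l)$ by $D_0(k)$ and $M_0(k)$ changes this by $o(1)$. Parseval's identity in $l$ and a Riemann sum in $k$ give the stated lower bound for the expectation, with $c$ independent of $e$.

The normalised Gaussian vector has dimension $O(2^{jd})$ and a covariance of norm $O(2^{-jd})$. Its squared norm therefore has variance $O(2^{-jd})$. By Borel–Cantelli, the bound holds almost surely for a countable dense set of $e$. By (a), the normalised norm is Lipschitz in $e\in L^\infty$, uniformly in $j$. So the bound extends to all continuous $e$. ∎

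### 8.2 Proof of Corollary 3.4

Choose smooth compactly supported $f_K$ and $\beta_K$ that agree with $f$ and $\beta$ on the ball of radius $K+1$. Let $\Omega_K$ be the set of pairs with $\sup_t\|Mx_t\|_\infty<K$ and $\sup_n\|MP_ny\|_\infty<K$.

By pathwise uniqueness and the recursive definition of $\nu$, truncation does not change the restrictions of $\mathsf P$ and $\mathsf P^\circ$ to $\Omega_K$. Nor does it change the guided laws, the weights, the matching condition or the statistics $V_j$ there. The union of the $\Omega_K$ contains every pair with $y\in\mathcal C^{\alpha-}$ and $\sup_t\|Mx_t\|_\infty<\infty$. So (20) and the separation by (23) hold on this set, which carries the law of the surviving solution. Disintegration completes the proof. ∎

## 9 Discussion and future work

Under Assumption 2.1, steering all coordinates to the target is possible in every dimension. Whether the resulting process is a valid proposal depends on the principal symbol of the nonlinearity. Below $d=2(m-r)$ this symbol may be ignored. From that dimension on, the guides considered here must reproduce it, and doing so suffices for $d<2(m-r)+2\theta$.

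**Higher dimensions.** We do not know whether a tractable guided process exists beyond this range. Heuristically, shell $j$ of $y$ carries Fisher information of order $2^{2j\kappa}$ about the low modes at time $T-2^{-jm}$. The low modes of $y$ carry information of order $2^{jm}$. For $d\ge3m-2r$ the first is no longer smaller, so a perturbative correction of (2) is unlikely to be enough.

**Endpoints and cost.** The comparison with the bridge holds for almost every endpoint and for periodic boundary conditions. Versions for every regular $y$ and for bounded domains remain open. We have also not studied moments of the weights or the mixing time of Algorithm 1.

## References

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Bierkens, J., van der Meulen, F. and Schauer, M. (2020). Simulation of elliptic and hypo-elliptic conditional diffusions. *Adv. Appl. Probab.* 52.

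Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. Éc. Norm. Supér.* 14.

Coe, J., Hairer, M. and Tolomeo, L. (2025). Quasi-Gaussianity of the 2D stochastic Navier–Stokes equations. Preprint.

Delyon, B. and Hu, Y. (2006). Simulation of conditioned diffusion and application to parameter estimation. *Stochastic Process. Appl.* 116.

Di Nunno, G., Ortiz-Latorre, S. and Petersson, A. (2023). SPDE bridges with observation noise and their spatial approximation. *Stochastic Process. Appl.* 158.

Goldys, B. and Maslowski, B. (2008). The Ornstein–Uhlenbeck bridge and applications to Markov semigroups. *Stochastic Process. Appl.* 118. arXiv:math/0610386.

Hairer, M., Kusuoka, S. and Nagoji, H. (2024). Singularity of solutions to singular SPDEs. arXiv:2409.10037.

Kabanov, Yu. M., Liptser, R. S. and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. *Math. USSR-Sb.* 33.

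Mattingly, J. C., Romito, M. and Su, L. (2022). The Gaussian structure of the singular stochastic Burgers equation. *Forum Math. Sigma* 10.

Mattingly, J. C. and Suidan, T. M. (2005). The small scales of the stochastic Navier–Stokes equations under rough forcing. *J. Stat. Phys.* 118.

van der Meulen, F. (2026). Conditioning diffusions on a terminal bearing. arXiv:2610.13659.

Pieper-Sethmacher, T., Avitabile, D. and van der Meulen, F. (2025). Guided filtering and smoothing for infinite-dimensional diffusions. arXiv:2507.06786.

[PMV] Pieper-Sethmacher, T., van der Meulen, F. and van der Vaart, A. (2025). Simulation of infinite-dimensional diffusion bridges. arXiv:2503.13177.

Schauer, M., van der Meulen, F. and van Zanten, H. (2017). Guided proposals for simulating multi-dimensional diffusion bridges. *Bernoulli* 23.

Shiryaev, A. N. (1996). *Probability*, 2nd ed. Springer.

Whitaker, G. A., Golightly, A., Boys, R. J. and Sherlock, C. (2017). Improved bridge constructs for stochastic differential equations. *Stat. Comput.* 27.
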